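# Sharp rates and inexactness thresholds for projected preconditioned gradient methods with variable metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact preconditioned projected gradient descent (IPPGD) minimizes a strongly convex functional under a linear constraint. Its metric changes at every step, and its projection uses an approximate Schur complement. For condition number $\kappa$ and inexactness $\delta=O(\kappa^{-2})$, Guo and Zou proved linear convergence with a factor no better than $1-1/(144\kappa^4)$. We prove the factor $1-1/(6\kappa)$ for the same iteration. We require a compatibility condition implied by their hypotheses, and that $\delta\theta\sqrt\kappa$ lie below an absolute constant, where $\theta$ is the spread of the metrics. Planar examples show that both orders are optimal. We also show that their Lipschitz hypothesis on the Schur complement error can be replaced by a step size bound. Finally, if the multiplier is carried between steps, no compatibility condition is needed. The iterates then converge to the exact minimizer with factor $1-1/(2\kappa)$ whenever $\delta(1+\theta)^2\le1/10$, and this threshold also has the optimal order.

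## 1. Introduction

Let $\mathbb V$ and $\mathbb Q$ be real Hilbert spaces, $B:\mathbb V\to\mathbb Q$ a bounded surjective linear operator, and $f:\mathbb V\to\mathbb R$ smooth and strongly convex. We seek the solution $u^\star$ of

$$\min_{u\in\mathbb V}f(u)\quad\text{subject to}\quad Bu=0.\tag{1.1}$$

A *metric* is a bounded, symmetric, coercive operator $M$. We write $\langle u,v\rangle_M=\langle u,Mv\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$.

The projected gradient method [9, 13] in the metric $M$ must invert the Schur complement $S=BM^{-1}B^T$. For discretized nonlinear PDEs this is expensive, and a good $M$ depends on the current iterate. Guo and Zou [10] therefore replace $S$ by an approximation $\widetilde S$ and let the metric set $\mathcal M=\{M,\widetilde S\}$ vary. Their IPPGD method is

$$u_{k+1}=(1-\tau_k)u_k+\tau_k\widetilde P_{\mathcal M_k}\big(u_k-\alpha M_k^{-1}\nabla f(u_k)\big),\qquad \widetilde P_{\mathcal M}=I-M^{-1}B^T\widetilde S^{-1}B.\tag{1.2}$$

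Three numbers govern it: the preconditioned condition number $\kappa=L/\mu$, the relative error $\delta$ of $\widetilde S_k$, and the spread $\theta$ of the metrics $M_k$.

The main result of [10] (Theorems 6.3 and 6.4 there) is linear convergence to an equilibrium $u^\star_\phi$ near $u^\star$. It uses four hypotheses (H1)–(H4), recalled in Section 5.1. It requires $\delta(1+\theta)\kappa^2\le1/168$ and $\tau_k\alpha\le1/(36\kappa^2L)$, and it guarantees a fixed error reduction after order $\kappa^4$ steps. Remark 5.1 of [10] leaves open whether the hypotheses are needed.

More is known for a fixed metric. Inexact projection methods converge linearly [16], and primal-dual methods attain the accelerated order $\sqrt\kappa$ [17], also with a fixed inexact Schur complement solver [5]. These results do not cover changing preconditioners, which can reduce even conjugate gradients to the steepest descent rate [11].

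For variable metrics, splitting theory assumes an almost monotone metric sequence [7]. The relative accuracy criterion of [12], applied to (1.1), forces exactly feasible iterates. The closest result besides [10] is due to Chen, Guo and Wei [4]. Their primal-dual method averages the dual preconditioners over time and does not need a small $\delta$. Its proved factor is $1-O(\kappa^{-3})$.

We determine the correct orders for (1.2) and for a warm-started version of it. The table shows the results for $\alpha=1/L$ and the largest admissible $\tau_k$.

| Result | Compatibility hypotheses | Inexactness | Factor | Limit |
|---|---|---|---|---|
| [10], method (1.2) | (H3), (H4), with bounds that give $\varepsilon\le\frac1{50\kappa^2}$ | $\delta(1+\theta)\kappa^2\le\frac1{168}$ | $1-\frac1{144\kappa^4}$ | $u_\phi^\star$ |
| Corollary 6.2, method (1.2) | (A3) with $\varepsilon\le\frac12$ | $(\delta+\varepsilon)\theta\sqrt\kappa\le\frac1{50}$ | $1-\frac1{6\kappa}$ | $u_\phi^\star$ |
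| Theorem 6.4, method (2.5) | none | $\delta(1+\theta)^2\le\frac1{10}$ | $1-\frac1{2\kappa}$ | $u^\star$ |

Here (A3) is a single inequality, with constant $\varepsilon$, that replaces (H3) and (H4). Theorems 7.1 and 7.2 show that the two methods can diverge beyond constant multiples of these thresholds for $\delta$, however small the steps. On the question raised in [10], Theorem 6.3 removes (H3) at the price of a step size bound. Section 7.3 shows that such a bound is needed and that (H4) cannot simply be deleted.

Section 2 describes the flow and the iterations, and Section 3 introduces the Lyapunov function. Section 4 contains the basic estimates and the equilibrium. Sections 5 and 6 treat the continuous and discrete levels, and Section 7 gives the counterexamples.

## 2. The flow and the inexact projection

### 2.1. The inexact projection operator

Let $P_M=I-M^{-1}B^TS^{-1}B$ be the $M$-orthogonal projection onto $\ker B$. Note that $P_MM^{-1}B^T=0$. As in [10], $\widetilde S$ is a metric on $\mathbb Q$ such that

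$$(1-\delta)\widetilde S\preccurlyeq S\preccurlyeq\widetilde S,\qquad 0\le\delta<1.\tag{2.1}$$

Put $C=\widetilde S-S$ and $\Delta=S^{-1}-\widetilde S^{-1}$. Then $0\preccurlyeq C\preccurlyeq\delta\widetilde S$ and $0\preccurlyeq\Delta\preccurlyeq\delta S^{-1}$. For all $v\in\mathbb V$,

$$\|Bv\|_{S^{-1}}=\|(I-P_M)v\|_M,\qquad\|\widetilde P_{\mathcal M}v\|_M\le\|v\|_M,\qquad\|B\widetilde P_{\mathcal M}v\|_{S^{-1}}\le\delta\|Bv\|_{S^{-1}}.\tag{2.2}$$

The first relation is a direct computation. The second holds because $M\widetilde P_{\mathcal M}$ is symmetric and $0\preccurlyeq MP_M\preccurlyeq M\widetilde P_{\mathcal M}\preccurlyeq M$. The third follows from $B\widetilde P_{\mathcal M}=S\Delta B$.

### 2.2. The flow and the iterations

Set $\phi(u;\mathcal M)=\widetilde P_{\mathcal M}(u-\alpha M^{-1}\nabla f(u))$. Method (1.2) is the forward Euler scheme for the flow

$$u'(t)=\phi(u(t);\mathcal M(t))-u(t)\tag{2.3}$$

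of [10], whose exact fixed-metric form is due to Antipin [1]. With $q=\widetilde S^{-1}B(u-\alpha M^{-1}\nabla f(u))$, the full step $u_+=\phi(u;\mathcal M)$ satisfies

$$M(u_+-u)+\alpha\nabla f(u)+B^Tq=0,\qquad Bu_+=Cq.\tag{2.4}$$

Thus each step computes an approximate multiplier and then discards it. Keeping it requires no additional solve and gives

$$v_k=u_k-\alpha M_k^{-1}\big(\nabla f(u_k)+B^Tp_k\big),\quad u_{k+1}=\widetilde P_{\mathcal M_k}v_k,\quad p_{k+1}=p_k+\alpha^{-1}\widetilde S_k^{-1}Bv_k.\tag{2.5}$$

For a fixed metric set this iteration is well known; see [2] for linear systems and [6, 8, 14] for convex problems. Chen and Loris [3] interpret it as a warm start and prove a linear rate. Our contribution concerning (2.5) is its analysis for arbitrarily changing metric sets.

## 3. Preliminaries for the analysis

### 3.1. Convexity and Lipschitz bounds in variable metrics

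Let $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. Fix $0<\mu\le L$ and put $\kappa=L/\mu$. A metric set is *admissible* if it satisfies (2.1) and

$$\tfrac\mu2\|u-v\|_M^2\le D_f(u,v)\le\tfrac L2\|u-v\|_M^2\qquad\forall u,v\in\mathbb V.\tag{3.1}$$

**Throughout, $0<\alpha\le1/L$ and $0<\tau_k\le1$.** A standard consequence of (3.1) [15, Theorem 2.1.5] is

$$\|\nabla f(u)-\nabla f(v)\|_{M^{-1}}^2\le2LD_f(u,v).\tag{3.2}$$

We have $\langle\nabla f(u)-\nabla f(v),u-v\rangle=D_f(u,v)+D_f(v,u)$. Expanding the square and applying (3.2) to $D_f(v,u)$ therefore gives

$$\|u-v-\alpha M^{-1}(\nabla f(u)-\nabla f(v))\|_M^2\le\|u-v\|_M^2-2\alpha D_f(u,v).\tag{3.3}$$

The spread is measured against a fixed reference metric $\bar M$, which need not satisfy (3.1):

$$\rho^{-1}\bar M\preccurlyeq M\preccurlyeq\rho\bar M,\qquad\rho=1+\theta.\tag{3.4}$$

**Remark 3.1.** Condition (3.4) only defines $\theta$. Any admissible metric can serve as $\bar M$ with $\rho=\kappa$. In finite dimensions one can take $\rho=\sqrt\kappa$. Indeed, by Rademacher's theorem $f$ has a Hessian $H$ at some point, and (3.1) gives $\mu M\preccurlyeq H\preccurlyeq LM$ for every admissible $M$. Then $\bar M=H/\sqrt{\mu L}$ works.

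**Remark 3.2.** In [10] the constants $\mu,L,\delta$ may depend on the step, and $\tau_k$ may be as large as $49/48$. All our comparisons use common constants and $\tau_k\le1$. Under (H1), passing to common $\mu$ and $L$ changes only the dependence on $\theta$.

### 3.2. Outline of proof

An inexact step leaves $\ker B$ by about $\alpha\delta$ times the gradient. Later steps return along the normal direction of a different metric, so the round trip leaves a tangential displacement about $\theta$ times as large. The gradient can be about $\sqrt\kappa$ times its tangential part, which supplies the descent. This suggests the parameter $\delta\theta\sqrt\kappa$.

To make this rigorous, fix a center $\hat u$ with $\nabla f(\hat u)\in\operatorname{ran}B^T$ and write

$$e=u-\hat u,\qquad x=P_{\bar M}e,\qquad n=e-x.$$

We use four functions of $u$:

$$D=D_f(u,\hat u),\qquad F=D_f(\hat u+x,\hat u),\qquad N=\sqrt\rho\,\|n\|_{\bar M},\qquad E=\|e\|_{\bar M}^2.$$

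When $\nu:=1-\delta\rho>0$, we define

$$J=2\alpha F+\frac8\nu N^2,\qquad\mathcal E=\alpha\mu E+16\theta^2J.\tag{3.5}$$

The idea of combining a Bregman divergence with a fixed-metric measure of infeasibility comes from [10]. We change it in three ways.

- The divergence $F$ is evaluated at an exact projection of the error, so the normal part of the gradient does not enter its first-order variation.
- The term $E$ retains the contraction of the fixed-metric method.
- Since $\mathcal E$ is convex, one estimate for the full step covers both the flow and every $\tau_k\le1$.

A subscript $+$ denotes evaluation at the new point $u_+$.

## 4. Inexactness estimates and equilibrium

### 4.1. Inexactness estimates

The following lemma applies to both (2.4) and (2.5).

**Lemma 4.1.** *Let $M$ satisfy (3.1) and (3.4). Let $u_+=u+d$ with $Md+\alpha\nabla f(u)\in\operatorname{ran}B^T$, and put $\gamma=\alpha\|P_MM^{-1}\nabla f(\hat u+x)\|_M$. Then*

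$$\|Be\|_{S^{-1}}\le N\le\rho\|Be\|_{S^{-1}},\tag{4.1}$$

$$2\alpha^2\mu F\le\gamma^2,\qquad\alpha D\le2\alpha F+N^2,\qquad\alpha^2\mu D\le\gamma^2+N^2,\tag{4.2}$$

$$2\alpha(F_+-F)\le-\gamma^2+(N+N_+)^2,\tag{4.3}$$

$$\|d\|_M^2\le(\gamma+N)^2+(N+N_+)^2.\tag{4.4}$$

*Estimate (4.1) also holds at $u_+$.*

*Proof.* Let $\bar S=B\bar M^{-1}B^T$. By (2.2), $N=\sqrt\rho\,\|Be\|_{\bar S^{-1}}$. By (3.4), $\rho^{-1}\bar S\preccurlyeq S\preccurlyeq\rho\bar S$. This proves (4.1) at any point. We also have $\|n\|_M\le N$ and $\|n_+\|_M\le N_+$.

Put $g=\nabla f(u)-\nabla f(\hat u)$, $g_0=\nabla f(\hat u+x)-\nabla f(\hat u)$ and $a=\alpha P_MM^{-1}g_0$. Then $\|a\|_M=\gamma$, and $\alpha\langle g_0,w\rangle=\langle a,w\rangle_M$ for $w\in\ker B$. Hence

$$F=\langle g_0,x\rangle-D_f(\hat u,\hat u+x)\le\frac\gamma\alpha\|x\|_M-\frac\mu2\|x\|_M^2\le\frac{\gamma^2}{2\alpha^2\mu}.$$

By (3.1) and (3.2),

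$$D=F+\langle g_0,n\rangle+D_f(u,\hat u+x)\le F+\sqrt{2LF}\,N+\tfrac L2N^2\le2F+LN^2.$$

Together with $\alpha\mu\le\alpha L\le1$, these give (4.2).

The hypothesis on $d$ yields $P_Md=-\alpha P_MM^{-1}g$. The vector $w=x_+-x=d+n-n_+$ lies in $\ker B$, so

$$w+a=P_M\big(n-\alpha M^{-1}(g-g_0)\big)-P_Mn_+.$$

Applying (3.3) to the points $u$ and $\hat u+x$ shows that $\|w+a\|_M\le N+N_+$. Now (4.3) follows from

$$2\alpha(F_+-F)\le2\alpha\langle g_0,w\rangle+\alpha L\|w\|_M^2\le\|w+a\|_M^2-\gamma^2.$$

Finally, $\|P_Md\|_M\le\gamma+\alpha\|g-g_0\|_{M^{-1}}\le\gamma+N$, and $(I-P_M)d=(I-P_M)(n_+-n)$. Orthogonality gives (4.4). ∎

### 4.2. The equilibrium and its error

Fix an admissible set $\mathcal M_\star=\{M_\star,\widetilde S_\star\}$ and put

$$\Gamma=\|\nabla f(u^\star)\|_{M_\star^{-1}},\qquad\Lambda=(1-\delta)^{-3/2}\Gamma.$$

By (2.2) and (3.3), $\phi(\cdot;\mathcal M_\star)$ is a contraction, as observed in [10, Lemma 4.5]. Let $u_\phi^\star$ be its fixed point. By (2.4), there is $p_\phi^\star$ with

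$$\nabla f(u_\phi^\star)+B^Tp_\phi^\star=0,\qquad Bu_\phi^\star=\alpha C_\star p_\phi^\star.\tag{4.5}$$

**Lemma 4.2.** *For every $\delta<1$,*

$$\|u_\phi^\star-u^\star\|_{M_\star}\le\frac{\alpha\delta\sqrt\kappa}{1-\delta}\,\Gamma,\qquad\|p_\phi^\star\|_{\widetilde S_\star}\le\Lambda.$$

*Proof.* Write $\nabla f(u^\star)=-B^Tp^\star$, so that $\|p^\star\|_{S_\star}=\Gamma$. Put $\pi=p_\phi^\star-p^\star$, $w=u_\phi^\star-u^\star$ and $\eta=\delta/(1-\delta)$. Since $0\preccurlyeq C_\star\preccurlyeq\eta S_\star$,

$$m:=\langle\nabla f(u_\phi^\star)-\nabla f(u^\star),w\rangle=-\alpha\langle\pi,C_\star(\pi+p^\star)\rangle\le\alpha\eta\Gamma\|\pi\|_{S_\star}.$$

By (3.2) and (3.1), $\|\pi\|_{S_\star}^2\le Lm$ and $\mu\|w\|_{M_\star}^2\le m$. Therefore $\|\pi\|_{S_\star}\le\alpha L\eta\Gamma$ and $m\le L(\alpha\eta\Gamma)^2$, which gives the first bound. Also $\|p_\phi^\star\|_{S_\star}\le(1+\eta)\Gamma=\Gamma/(1-\delta)$, and (2.1) gives the second. ∎

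The bias is thus $O(\alpha)$. The bound in [10, Lemma 4.6] is $O(\sqrt\alpha)$ and requires $\delta\le1/(4\kappa)$.

## 5. The convergence analysis at the continuous level

In this section and in Section 6.1, the center is $\hat u=u_\phi^\star$.

### 5.1. Assumptions on the metrics

**Assumption 5.1.** At every time $t$, or every step $k$, the current point $u$ and metric set $\mathcal M$ satisfy the following.

- **(A1)** $\mathcal M$ is admissible.
- **(A2)** $M$ satisfies (3.4).
- **(A3)** $\zeta:=\|(C-C_\star)p_\phi^\star\|_{\widetilde S^{-1}}\le\varepsilon\sqrt{2LD_f(u,u_\phi^\star)}$, with a constant $\varepsilon\ge0$.

Condition (A3) tests one operator on one vector, and it does not force the metrics to converge. It holds with $\varepsilon=0$ if $\nabla f(u^\star)=0$ or if $C=C_\star$.

For comparison, the hypotheses of [10] are as follows, with a time-dependent $\Theta\le\theta$.

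- **(H1)** $(1+\Theta)^{-1}M_\star\preccurlyeq M\preccurlyeq(1+\Theta)M_\star$, and likewise for $\widetilde S$ and $\widetilde S_\star$.
- **(H2)** Inequality (2.1) holds.
- **(H3)** $\pm(\Delta-\Delta_\star)\preccurlyeq K_S\Theta\delta S_\star^{-1}$.
- **(H4)** $\Theta\le K_\theta\sqrt{D_f(u,u_\phi^\star)}$.

**Proposition 5.1.** *Under (A1) and (H1), condition (A2) holds with $\bar M=M_\star$, and*

$$\zeta\le2\Lambda\min\{\Theta,\sqrt\rho\,\delta\}.\tag{5.1}$$

*If (H3) also holds, then*

$$\zeta\le(2+\sqrt\rho K_S)\frac\delta{1-\delta}\Lambda\Theta.\tag{5.2}$$

The proof is in Appendix A. With (H4), either estimate yields (A3).

### 5.2. Lyapunov analysis

Fix a time, and let $u_+=\phi(u;\mathcal M)=u+d$. Put

$$g=\nabla f(u)-\nabla f(u_\phi^\star),\quad v=e-\alpha M^{-1}g,\quad z=\alpha(C-C_\star)p_\phi^\star,\quad\hat q=q-\alpha p_\phi^\star.$$

Subtracting (4.5) from (2.4) gives $e_+=v-M^{-1}B^T\hat q$ and $Be_+=C\hat q+z$. Hence

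$$\widetilde S\hat q=Bv-z,\qquad e_+=\widetilde P_{\mathcal M}v+M^{-1}B^T\widetilde S^{-1}z,\qquad\|z\|_{\widetilde S^{-1}}=\alpha\zeta.\tag{5.3}$$

**Lemma 5.2 (Dynamics for $J$).** *Assume (A1), (A2) and $\nu>0$. With $Z=\rho\alpha(\delta\sqrt{2LD}+\zeta)/\nu$,*

$$J_+-J\le-\gamma^2-4N^2+10Z^2,\qquad\|d\|_M^2\le2\gamma^2+6N^2+2Z^2.$$

*Proof.* By (5.3), (2.2) and $S\preccurlyeq\widetilde S$,

$$\|Be_+\|_{S^{-1}}\le\delta\|Bv\|_{S^{-1}}+\alpha\zeta.$$

By (4.1), (2.2) and (3.2), $\|Bv\|_{S^{-1}}\le N+\alpha\sqrt{2LD}$. So (4.1) at $u_+$ gives $N_+\le(1-\nu)N+\nu Z$. By convexity, $N_+^2\le(1-\nu)N^2+\nu Z^2$. Consequently

$$\nu^{-1}(N_+^2-N^2)\le Z^2-N^2,\qquad(N+N_+)^2\le4N^2+2Z^2.$$

Insert these into (4.3) and (4.4). ∎

**Lemma 5.3 (Dynamics for $E$).** *Let Assumption 5.1 hold with $\alpha L\varepsilon^2\le1/4$. With $T=\sqrt{2\alpha D}$ and $X=\|Bv\|_{\widetilde S^{-1}}$,*

$$E_+-E\le-\tfrac34T^2-X^2+\frac{2\theta}{\sqrt{\alpha\mu}}\,T\|d\|_M,\qquad\|d\|_M\le\tfrac32T+X.$$

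*Proof.* By (A3), $\alpha\zeta\le T/2$. Using $S\preccurlyeq\widetilde S$, then (5.3), then (3.3), we obtain

$$\|e_+\|_M^2\le\|v\|_M^2-2\langle Bv,\hat q\rangle+\|\hat q\|_{\widetilde S}^2=\|v\|_M^2-X^2+\alpha^2\zeta^2\le\|e\|_M^2-\tfrac34T^2-X^2.$$

In particular, $\|e_+\|_M\le\|e\|_M\le T/\sqrt{\alpha\mu}$. By (3.4), $\pm(\bar M-M)\preccurlyeq\theta M$. Therefore

$$(E_+-E)-\big(\|e_+\|_M^2-\|e\|_M^2\big)=\langle e_++e,(\bar M-M)d\rangle\le2\theta\|e\|_M\|d\|_M,$$

which proves the first claim. For the second,

$$\|d\|_M\le\alpha\|g\|_{M^{-1}}+\|\hat q\|_S\le T+\|Bv-z\|_{\widetilde S^{-1}}\le\tfrac32T+X.\qquad∎$$

**Theorem 5.4 (Strong Lyapunov property).** *Let Assumption 5.1 hold with $\alpha L\varepsilon^2\le1/4$, and suppose that one of the following holds.*

1. *$(\delta+\varepsilon)\theta\sqrt\kappa\le(1-\delta)/35$. In this case let $\mathcal E$ be given by (3.5), and let $\omega=\frac14\min\{\alpha\mu,1-\delta\}$.*
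2. *$\theta\le\sqrt{\alpha\mu}/14$. In this case let $\mathcal E=\alpha\mu E$ and $\omega=\alpha\mu/4$.*

*Then $\mathcal E(\phi(u;\mathcal M))\le(1-\omega)\,\mathcal E(u)$ at every time.*

*Proof.* *Case 1.* Since $\delta\theta\le(1-\delta)/35$, we have $\nu\ge\frac{34}{35}(1-\delta)>0$. Hence $(\delta+\varepsilon)\theta\sqrt\kappa/\nu\le1/34$, and (A3) gives

$$168\,\theta^2Z^2\le\frac{336}{34^2}\rho^2\alpha^2\mu D\le\frac3{10}\rho^2\alpha^2\mu D.\tag{5.4}$$

Lemma 5.3 and Young's inequality give

$$\alpha\mu(E_+-E)\le-\alpha^2\mu D+4\theta^2\|d\|_M^2.$$

Adding $16\theta^2(J_+-J)$ and using Lemma 5.2, we find

$$\mathcal E_+-\mathcal E\le-\alpha^2\mu D-8\theta^2\gamma^2-40\theta^2N^2+168\,\theta^2Z^2.$$

By (4.2), $4\theta^2(\gamma^2+N^2)\ge4\theta^2\alpha^2\mu D$. By the Cauchy–Schwarz inequality, $1+4\theta^2\ge\frac45\rho^2$. With (5.4), this yields

$$\mathcal E_+-\mathcal E\le-\tfrac12\rho^2\alpha^2\mu D-4\theta^2\gamma^2-36\theta^2N^2.$$

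We compare the three terms with those of $\mathcal E=\alpha\mu E+32\theta^2\alpha F+128\theta^2N^2/\nu$. Using $D\ge\mu E/(2\rho)$, (4.2), and $9\nu/32\ge(1-\delta)/4$, respectively, we get

$$\tfrac12\rho^2\alpha^2\mu D\ge\tfrac{\alpha\mu}4\cdot\alpha\mu E,\qquad4\theta^2\gamma^2\ge\tfrac{\alpha\mu}4\cdot32\theta^2\alpha F,\qquad36\theta^2N^2\ge\tfrac{1-\delta}4\cdot\frac{128\theta^2N^2}\nu.$$

This proves the claim.

*Case 2.* Lemma 5.3 gives

$$E_+-E\le-\tfrac34T^2-X^2+\tfrac3{14}T^2+\tfrac17TX\le-\big(\tfrac34-\tfrac3{14}-\tfrac1{196}\big)T^2\le-\alpha D.$$

Since $\rho\le2$, we have $\alpha D\ge\alpha\mu E/4$. ∎

**Theorem 5.5 (Exponential convergence).** *Under the hypotheses of Theorem 5.4, every locally absolutely continuous solution of (2.3) satisfies*

$$\mathcal E(u(t))\le e^{-\omega t}\mathcal E(u(0)).$$

*Proof.* The function $\mathcal E$ is convex and $C^1$. For almost every $t$,

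$$\frac{d}{dt}\mathcal E(u)=\langle\nabla\mathcal E(u),\phi(u;\mathcal M)-u\rangle\le\mathcal E(\phi(u;\mathcal M))-\mathcal E(u)\le-\omega\,\mathcal E(u).\qquad∎$$

The corresponding exponent in [10] is $\alpha\mu/(8\kappa)$.

## 6. The convergence at the discrete level

### 6.1. The IPPGD method

**Theorem 6.1 (Linear convergence).** *Under the hypotheses of Theorem 5.4, the iterates of (1.2) satisfy $\mathcal E(u_{k+1})\le(1-\tau_k\omega)\,\mathcal E(u_k)$. Consequently,*

$$\|u_k-u_\phi^\star\|_{\bar M}^2\le\frac{\mathcal E(u_0)}{\alpha\mu}\prod_{j<k}(1-\tau_j\omega).$$

*Proof.* By convexity, $\mathcal E(u_{k+1})\le(1-\tau_k)\mathcal E(u_k)+\tau_k\mathcal E(\phi(u_k;\mathcal M_k))$. Apply Theorem 5.4 and use $\mathcal E\ge\alpha\mu E$. ∎

**Corollary 6.2 (Optimal order).** *Let $\alpha=1/L$ and $\delta\in[0,1)$. Let Assumption 5.1 hold with*

$$\varepsilon\le\tfrac12,\qquad(\delta+\varepsilon)\,\theta\sqrt\kappa\le\tfrac1{50}.$$

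*Then Theorem 6.1 applies with $\omega\ge1/(6\kappa)$.*

*Proof.* If $\delta\le3/10$, Case 1 holds and $\omega\ge7/(40\kappa)$. Otherwise $\theta\sqrt\kappa\le1/15$, so Case 2 holds. ∎

**Remark 6.1 (The hypotheses of [10] imply ours).** Theorem 6.3 of [10] has a parameter $\lambda\le1/(64\kappa^2)$. Its smallness conditions therefore imply

$$\delta\le\frac1{168\rho\kappa^2},\qquad(1+2K_S)\,\delta\sqrt\rho\,K_\theta\Gamma\le\frac{\sqrt\mu}{72\kappa^{3/2}}.$$

Here we read its constant $C^\star$ as $\mu^{-1/2}\Gamma$, the value used in its proof. By (5.2) and (H4), condition (A3) holds with

$$\varepsilon\le\frac{\sqrt2\,(1-\delta)^{-5/2}}{72\kappa^2}\le\frac1{50\kappa^2}.$$

By Remark 3.1 we may take $\theta\le\kappa-1$ in (A2). Since $(\kappa-1)\kappa^{-3/2}<0.4$,

$$(\delta+\varepsilon)\theta\sqrt\kappa<0.011<(1-\delta)/35.$$

So Theorem 6.1 applies, and the restriction $\tau_k\alpha\le1/(36\kappa^2L)$ is not needed.

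The next theorem dispenses with (H3). Its first part also dispenses with (H4).

**Theorem 6.3 (Convergence without (H3)).** *Assume (A1), (H1) and $\delta\rho\sqrt\kappa\le1/10$, and take $\bar M=M_\star$. Then the iterates of (1.2) satisfy*

$$D_f(u_k,u_\phi^\star)\le\frac{J(u_0)}\alpha\prod_{j<k}\Big(1-\frac{\tau_j\alpha\mu}3\Big)+\frac{300\rho^3\delta^2\Lambda^2}\mu.\tag{6.1}$$

*Assume in addition that (H4) holds, that $\sum_k\tau_k=\infty$, and that $\chi=K_\theta\Lambda/\sqrt\mu$ satisfies*

$$\alpha\mu\chi^2\le\tfrac18,\qquad\delta\rho^{3/2}\chi(1+\chi)\le\tfrac1{1200}.$$

*Then $\|u_k-u_\phi^\star\|_{M_\star}^2\le c\prod_{j<k}(1-\tau_j\alpha\mu/5)$, with $c$ independent of $k$.*

*Proof.* We have $\nu\ge9/10$, and (5.1) gives $\zeta\le2\sqrt\rho\,\delta\Lambda$. Hence

$$10Z^2\le\frac{20\rho^2\alpha^2\delta^2}{\nu^2}\big(2LD+4\rho\Lambda^2\big)\le\tfrac12\alpha^2\mu D+b,\qquad b=100\rho^3\alpha^2\delta^2\Lambda^2.$$

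Lemma 5.2 and (4.2) yield

$$J_+-J\le-\tfrac12\gamma^2-\tfrac72N^2+b\le-\tfrac{\alpha\mu}3J+b.$$

Put $b'=3b/(\alpha\mu)$. By convexity of $J$,

$$J(u_{k+1})-b'\le(1-\tau_k\alpha\mu/3)\big(J(u_k)-b'\big).$$

Since $\alpha D\le J$ by (4.2), this proves (6.1).

Now let $\theta_1=1/(60(1+\chi))$. The last term of (6.1), multiplied by $K_\theta^2$, equals $300\rho^3\delta^2\chi^2\le\frac34\theta_1^2$. The first term tends to zero. By (H4), there is $k_0$ such that $\Theta_k\le\theta_1$ for all $k\ge k_0$.

From step $k_0$ on, (A2) holds with $\theta_1$ in place of $\theta$. By (5.1) and (H4), (A3) holds with $\varepsilon=\chi\sqrt{2/\kappa}$. Moreover,

$$\alpha L\varepsilon^2=2\alpha\mu\chi^2\le\frac14,\qquad(\delta+\varepsilon)\theta_1\sqrt\kappa\le\frac{\sqrt2}{60}\le\frac{1-\delta}{35}.$$

So Theorem 6.1 applies from $k_0$ on, with $\omega\ge\alpha\mu/5$. ∎

### 6.2. The warm-started method

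We now take the center $\hat u=u^\star$. No limiting metric set is involved. Define

$$R=\frac\alpha{\sqrt\rho}\,\|\nabla f(u)+B^Tp\|_{\bar M^{-1}},\qquad\mathcal W=2\alpha F+7N^2+\tfrac14R^2.$$

**Theorem 6.4 (Convergence to the exact minimizer).** *Let $\{\mathcal M_k\}$ be any sequence satisfying (A1) and (A2), with $\delta(1+\theta)^2\le1/10$. For every $(u_0,p_0)$, the iterates of (2.5) satisfy $\mathcal W_{k+1}\le(1-\alpha\mu/2)\mathcal W_k$. In particular,*

$$D_f(u_k,u^\star)\le\alpha^{-1}(1-\alpha\mu/2)^k\,\mathcal W_0.$$

*Proof.* Drop the index $k$ and write $d=u_+-u$. By (2.5),

$$Md+\alpha\big(\nabla f(u)+B^Tp_+\big)=0,$$

so Lemma 4.1 applies. This identity, (3.4) and (3.3) give

$$R_+\le\alpha\|\nabla f(u_+)+B^Tp_+\|_{M^{-1}}=\|d-\alpha M^{-1}(\nabla f(u_+)-\nabla f(u))\|_M\le\|d\|_M.$$

Since $Bu^\star=0$, estimates (4.1) and (2.2) give

$$N_+\le\rho\delta\|Bv_k\|_{S^{-1}}\le\rho\delta(N+\rho R)\le\tfrac1{10}(N+R).$$

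By the Cauchy–Schwarz inequality, $10N_+^2\le\frac12N^2+\frac18R^2$. Combining these bounds with (4.3) and (4.4), we obtain

$$\begin{aligned}
\mathcal W_+-\mathcal W&\le-\gamma^2+\tfrac14(\gamma+N)^2+\tfrac54(N+N_+)^2+7N_+^2-7N^2-\tfrac14R^2\\
&\le-\tfrac12\gamma^2-4N^2-\tfrac14R^2+\tfrac{19}2N_+^2\\
&\le-\tfrac12\gamma^2-\tfrac72N^2-\tfrac18R^2.
\end{aligned}$$

By (4.2), the last line is at most $-\frac{\alpha\mu}2\mathcal W$, and $\alpha D\le\mathcal W$. ∎

**Remark 6.2.** By Remark 3.1, in finite dimensions $\delta\le1/(10\kappa)$ suffices for every admissible sequence. For the multigrid construction in [10, Appendix C], $\delta$ decays geometrically in the number of inner iterations. Thus $O(1+\log\rho)$ inner iterations per step suffice, whatever the target accuracy, provided the inner contraction factor is uniform.

## 7. Examples showing sharpness

In Sections 7.1 and 7.2, $u=(x,r)\in\mathbb R^2$ and $Bu=r$. For a parameter $\beta>0$ and $a=\sqrt{1+\beta^2}$, we use

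$$M_k^{-1}=\begin{pmatrix}1+\sigma_k^2&\sigma_k\\\sigma_k&1\end{pmatrix},\qquad\widetilde S_k=\frac1{1-\delta_k},\qquad\bar M^{-1}=\begin{pmatrix}a&0\\0&1/a\end{pmatrix},$$

where $\sigma_k\in\{0,\pm\beta\}$ and $\delta_k\in\{0,\delta\}$. Since $S_k=1$, (2.1) holds. The eigenvalues of $\bar MM_k^{-1}$ are $a^{\pm1}$ for $\sigma_k=0$ and $(a+\beta)^{\pm1}$ for $\sigma_k=\pm\beta$. So (A2) holds if $\beta\le\theta/2$.

For $g=(g_1,g_2)$, direct computation gives

$$\widetilde P_{\mathcal M_k}(u-\alpha M_k^{-1}g)-u=(-\alpha g_1+\sigma_ks,\ s),\tag{7.1}$$

where $s=-(1-\delta_k)r-\delta_k\alpha b$ and $b=\sigma_kg_1+g_2$. Adversarial choices of preconditioners were used in [11] to slow down conjugate gradients. Here they cause divergence.

### 7.1. The threshold for IPPGD

**Theorem 7.1.** *Let $\delta\in(0,1)$, $\delta\theta\sqrt\kappa\ge64$ and $\delta\kappa\ge768$. There is a quadratic problem on $\mathbb R^2$, with $u_\phi^\star=u^\star=0$, that has the following property. For every $\alpha\le1/L$, every sequence $\tau_k\in(0,1]$ and every $u_0=(x_0,0)$ with $x_0>0$, there are metric sets satisfying Assumption 5.1 with $\varepsilon=0$ for which (1.2) gives*

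$$x_k\ge x_0\prod_{j<k}(1+\tau_j\alpha\mu).$$

*Proof.* Put $h=\sqrt\kappa/6$ and $\beta=32/(\delta\sqrt\kappa)$. The hypotheses give $\beta\le\theta/2$, $\beta\le h/4$ and $h>4$. Let

$$f(u)=\tfrac12u^THu,\qquad H=\begin{pmatrix}1&h\\h&2h^2\end{pmatrix},\qquad\mu=\tfrac13,\qquad L=12h^2=\kappa\mu.$$

The matrices $M_k^{-1}H$ and $\bar M^{-1}H$ have positive eigenvalues and determinant $h^2$. Their traces are at most $1+\beta^2+2\beta h+2h^2\le3h^2$. So their eigenvalues lie in $[1/3,3h^2]$, and (3.1) holds. Take $\mathcal M_\star=\{\bar M,B\bar M^{-1}B^T\}$. Then $u_\phi^\star=0$ and $p_\phi^\star=0$, so (A3) holds with $\varepsilon=0$.

Write $y=-r$. At each step choose

$$(\sigma_k,\delta_k)=\begin{cases}(-\beta,\delta)&\text{if }y\le\delta\alpha hx/4,\\(\beta,0)&\text{otherwise.}\end{cases}$$

We show that the cone $x>0$, $0\le y\le x/(8h)$ is invariant. In this cone the gradient $g=Hu$ satisfies $0<g_1\le x$ and $\frac34hx\le g_2\le hx$.

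In the first case, $hx/2\le b\le hx$. Hence $\delta\alpha hx/4\le-s\le\delta\alpha hx$. The new value $y-\tau_ks$ is nonnegative and at most $\frac54\alpha hx\le x/(8h)$.

In the second case, $s=y>\delta\alpha hx/4$, and the new value is $(1-\tau_k)y\in[0,y]$.

In both cases $\sigma_ks\ge\beta\delta\alpha hx/4=\frac43\alpha x$. By (7.1), the new first coordinate is at least $(1+\tau_k\alpha/3)x$. This proves both the invariance and the growth. ∎

By Remark 3.1, only the range $1+\theta\le\sqrt\kappa$ matters in finite dimensions. There both hypotheses follow from $\delta\theta\sqrt\kappa\ge768$. Hence the threshold $\delta\theta\sqrt\kappa\asymp1$ is sharp up to absolute constants in two regimes: for $\alpha=1/L$ and all $\delta<1$, and for all $\alpha\le1/L$ when $\delta\le1/2$.

The example also satisfies (H1)–(H4) with suitable constants, because only three metric sets occur and $D_f(u_k,0)\ge x_0^2/4$.

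### 7.2. The threshold for the warm-started method

**Theorem 7.2.** *Let $\delta\in(0,1)$ and $\delta\theta^2>12$. There are a quadratic problem on $\mathbb R^2$ with $\kappa=4+\theta^2$ and a 3-periodic sequence satisfying (A1) and (A2) for which (2.5) diverges for every $\alpha\le1/L$.*

*Proof.* Take $\beta=\theta/2$ and $f=\frac12(x^2+a^2r^2)$. Each $M_k^{-1}\nabla^2f$ has determinant $a^2$ and trace at most $2a^2$. So (3.1) holds with $\mu=1/2$ and $L=2a^2$.

Let $(\sigma_k,\delta_k)$ run through $(-\beta,0)$, $(0,\delta)$, $(\beta,0)$. Formula (7.1) applies with $g=(x,a^2r+p)$, and $p_+=p+(1-\delta_k)(r/\alpha-b)$. Start from $u_0=(x_0,0)$ with $x_0>0$ and any $p_0$. Then

$$u_1=((1-\alpha)x_0,\,0),\quad p_1=\beta x_0,\quad u_2=((1-\alpha)^2x_0,\,-\delta\alpha\beta x_0),\quad u_3=\big((1-\alpha)^3+\alpha\delta\beta^2\big)u_0.$$

The last factor is at least $1+\alpha(\delta\beta^2-3)>1$. It does not depend on $p_0$, so it recurs in every period. ∎

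### 7.3. The rate and the compatibility conditions

*The rate.* Take $f=\frac12(\mu x^2+Lr^2)$, $M_k=I$, exact projections and $u_0=(1,0)$. Then (1.2) gives $\|u_k\|^2=\prod_{j<k}(1-\tau_j\alpha\mu)^2$, and (2.5) gives the same with $\tau_j=1$. So the order $1/\kappa$ in Corollary 6.2 and Theorem 6.4 is optimal for these methods.

For the next two examples, let $\mathbb V=\mathbb Q=\mathbb R$, $B=M_k=M_\star=\widetilde S_\star=1$, $f=\frac12(u-1)^2$ and $\mu=L=\alpha=\tau_k=1$. Then $u_\phi^\star=0$, $p_\phi^\star=1$ and $u_{k+1}=1-\widetilde S_k^{-1}$.

*(H4) cannot be deleted.* Let $0<\delta\le1/2$, and let $\widetilde S_k$ alternate between $1$ and $1/(1-\delta)$. Then (H1)–(H3) hold with $\Theta=K_S=1$, but $u_k$ alternates between $0$ and $\delta$.

*The step size bounds cannot be deleted.* Let $\widetilde S_k=1/(1-\delta)$ and $u_0=\delta>0$. Then $u_k=\delta\ne u_\phi^\star$ for all $k$. Assumption 5.1 holds with $\theta=0$ and $\alpha L\varepsilon^2=1/(1-\delta)$. Also (H1) and (H4) hold with $\Theta=\delta/(1-\delta)$ and $K_\theta=\sqrt2/(1-\delta)$, so that $\alpha\mu\chi^2=2(1-\delta)^{-5}$. Letting $\delta\to0$ shows that the constants $1/4$ in Theorem 5.4 and $1/8$ in Theorem 6.3 cannot be raised above $1$ and $2$, respectively.

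## 8. Conclusion

Under the compatibility condition (A3), IPPGD with variable metrics converges at the order of exact projected gradient descent, up to the threshold $\delta\theta\sqrt\kappa\asymp1$. This improves the iteration bound of [10] from $\kappa^4$ to $\kappa$ and, for fixed $\theta$, the tolerated inexactness from $\kappa^{-2}$ to $\kappa^{-1/2}$. Neither exponent can be improved. Keeping the multiplier removes both the bias and the compatibility condition, and it moves the threshold to $\delta(1+\theta)^2\asymp1$.

We have not optimized the absolute constants. We also do not claim that the dependence on $1-\delta$ or on $\varepsilon$ in Theorem 5.4 is optimal.

## Appendix A. Proof of Proposition 5.1

Let $Q_1$ and $Q_2$ be metrics with $(1+\Theta)^{-1}Q_2\preccurlyeq Q_1\preccurlyeq(1+\Theta)Q_2$. Since $(t-1)^2/t\le\Theta^2$ for $t\in[(1+\Theta)^{-1},1+\Theta]$,

$$\|(Q_1-Q_2)w\|_{Q_1^{-1}}\le\Theta\|w\|_{Q_2}.\tag{A.1}$$

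By (H1), this applies to the pairs $(\widetilde S,\widetilde S_\star)$, $(S,S_\star)$ and $(S^{-1},S_\star^{-1})$.

Write $p=p_\phi^\star$. By Lemma 4.2, $\|p\|_{S_\star}\le\|p\|_{\widetilde S_\star}\le\Lambda$. Estimate (5.1) follows from

$$\zeta\le\|(\widetilde S-\widetilde S_\star)p\|_{\widetilde S^{-1}}+\|(S-S_\star)p\|_{S^{-1}}\le2\Theta\Lambda$$

and

$$\zeta\le\|Cp\|_{\widetilde S^{-1}}+\sqrt\rho\,\|C_\star p\|_{\widetilde S_\star^{-1}}\le\delta\|p\|_{\widetilde S}+\sqrt\rho\,\delta\Lambda\le2\sqrt\rho\,\delta\Lambda.$$

For (5.2), the identities $\Delta S=\widetilde S^{-1}C$ and $\Delta_\star\widetilde S_\star=S_\star^{-1}C_\star$ give

$$\widetilde S^{-1}(C-C_\star)p=(\Delta-\Delta_\star)\widetilde S_\star p+\Delta(S-S_\star)p+(S_\star^{-1}-S^{-1})C_\star p.$$

By (2.1), $\|\widetilde S_\star p\|_{S_\star^{-1}}\le\Lambda/\sqrt{1-\delta}$ and $\|C_\star p\|_{S_\star^{-1}}\le\delta\Lambda/\sqrt{1-\delta}$. Using (H3), $0\preccurlyeq\Delta\preccurlyeq\delta S^{-1}$ and (A.1), the $S$-norms of the three terms on the right are at most

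$$\frac{\sqrt\rho\,K_S\Theta\delta\Lambda}{\sqrt{1-\delta}},\qquad\Theta\delta\Lambda,\qquad\frac{\Theta\delta\Lambda}{\sqrt{1-\delta}}.$$

Finally, $\zeta$ is the $\widetilde S$-norm of the left side, which is at most $(1-\delta)^{-1/2}$ times its $S$-norm. ∎
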